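# Infinite Products of Neighbornets, Uniform Openness and a Quasi-Metrizable Moore Space That Is Not Transitive

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct, in ZFC, a separable Čech-complete Moore space which is quasi-metrizable but is not transitive, not orthocompact and not non-archimedeanly quasi-metrizable. This gives negative answers to Junnila's question whether every quasi-metrizable Moore space has a non-archimedean quasi-metric, and to the question whether every Moore space is transitive. The space carries a convergent infinite product of entourages in the sense of Chou and Penot. Unlike a completely metrizable space, it carries none for any compatible transitive quasi-uniformity. It is a continuous uniformly open image of a complete metric space, but of no ultrametric space.

**Mathematics Subject Classification (2020):** 54E15, 54E30, 54E35, 54C10, 54D20.

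**Key words:** Infinite products of relations, Moore spaces, neighbornets, orthocompactness, quasi-metrics, transitive spaces, uniform openness.

Successive approximations can be kept under control in two ways. In the methods of Newton and Banach, the sizes of the corrections form a convergent series. In the ultrametric method of Hensel, each correction is made along a transitive relation, so that errors do not accumulate. Chou and Penot [1] introduced convergent infinite products of relations, which cover both situations, with the aim of giving open mapping theorems a topological setting. Their products live in quasi-uniform spaces, and they reach arbitrary topological spaces through the theorem of Pervin [13].

Now Pervin's quasi-uniformity is transitive, as are all those obtained in the same way from families of open sets. This raises the question whether such structures suffice, that is, whether summable errors can be traded for transitive relations without changing the topology. For completely metrizable spaces they can (Proposition 1.3). In general they cannot be expected to: Kofner [8] found a quasi-metrizable topology on the plane which has no non-archimedean quasi-metric. But his space contains the Sorgenfrey line, so it is not developable.

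For Moore spaces, the classical generalization of metrizable spaces, one meets two old problems. *Is every quasi-metrizable Moore space non-archimedeanly quasi-metrizable? Is every Moore space transitive?* The first is attributed to Junnila [7]. For both, see the monograph of Fletcher and Lindgren [3] and the surveys [9, 11]. Several positive results are known. Developable $\gamma$-spaces are quasi-metrizable, and orthocompact semi-stratifiable spaces are transitive (see [3, 6]). Spaces with an ortho-base are transitive as well [10]. We know of no earlier answer to either question.

We show that both answers are negative, even for separable Čech-complete Moore spaces (Theorem 3.3). The space is a set of sequences whose quasi-metric solves a self-similarity equation. One step of this equation is modelled on the spaces of almost disjoint families of Mrówka [12]. Iterated constructions which defeat higher and higher powers of a neighbornet go back to Fox's solution of the $\gamma$-space problem [4]. Here the iteration has no first step, and an induction along a well-founded tree replaces the induction on the power.

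Section 1 contains preliminary material. The space is built in Section 2 and the main result is proved in Section 3. Section 4 translates it into a statement about uniform openness.

## 1. Convergent Products of Neighbornets

We set $\mathbb N=\{0,1,\dots\}$. A relation $R$ on a set $Y$ is identified with the multifunction $y\mapsto R(y)$. We write $R^k$ for its $k$-fold composition and $R^\infty=\bigcup_{k\ge1}R^k$ for its transitive hull.

Let $Y$ be a topological space. Following [6], we call $R$ a *neighbornet* if $R(y)$ is a neighborhood of $y$ for every $y$. A sequence $(R_n)$ of neighbornets is *basic* if the sets $R_n(y)$ form a neighborhood base at $y$ for every $y$.

A *quasi-uniformity* is a filter $\mathcal U$ of reflexive relations, called entourages, each of which contains the square of another. It is *compatible* if the sets $U(y)$, $U\in\mathcal U$, are the neighborhoods of $y$. It is *transitive* if it has a base of transitive relations. The space $Y$ is *transitive* if its finest compatible quasi-uniformity is transitive. In that case every entourage of every compatible quasi-uniformity contains a transitive neighbornet.

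A *quasi-metric* is a function $d:Y^2\to[0,\infty)$ which satisfies the triangle inequality and vanishes exactly on the diagonal. The relations
$$U_r=\{(x,y): d(x,y)<r\},\qquad r>0,$$
generate its quasi-uniformity, and the balls $U_r(x)$ form a base of its topology. It is *non-archimedean* if $d(x,z)\le\max\{d(x,y),d(y,z)\}$ for all $x,y,z$.

A $T_1$ space is non-archimedeanly quasi-metrizable iff it has a basic sequence $(T_n)$ of transitive neighbornets. In one direction take $T_n=U_{2^{-n}}$. In the other, make the sequence decreasing by taking finite intersections, arrange that $T_0=Y^2$, and put $d(x,y)=\inf\{2^{-n}:y\in T_n(x)\}$.

An open cover $\mathcal G$ is *interior-preserving* if all intersections of its members are open. It then defines the transitive neighbornet
$$T_{\mathcal G}(y)=\bigcap\{G\in\mathcal G:y\in G\}.$$
Every transitive neighbornet arises in this way, and the finite covers give Pervin's quasi-uniformity. The space is *orthocompact* if every open cover is refined by an interior-preserving open cover.

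A *development* is a sequence of open covers $\mathcal G_k$ such that, for every $y$, the stars $\bigcup\{G\in\mathcal G_k:y\in G\}$ form a base at $y$. A *Moore space* is a regular $T_1$ space with a development. We refer to [3, 5] for all these notions.

We only need the products of [1] in the case of neighbornets.

1.1. DEFINITION ([1, Definition 1.6]). Let $(R_k)_{k\ge 0}$ be a sequence of neighbornets of a quasi-uniform space $(Y,\mathcal U)$. A *trajectory from time $n$* is a sequence $(y_k)_{k\ge n}$ with $y_{k+1}\in R_k(y_k)$ for all $k\ge n$. The product $\prod R_k$ is *pointwise convergent* if all trajectories converge. In that case $\prod_{k\ge n}R_k$ denotes the relation which links the first term of each trajectory from time $n$ to its limits. The product is *convergent* if, in addition, each $U\in\mathcal U$ contains $\prod_{k\ge n}R_k$ for all large $n$.

The next two observations relate this definition to the problems above.

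1.2. PROPOSITION. *Suppose that a product of neighbornets of $Y$ is convergent for some compatible transitive quasi-uniformity. Then $Y$ has a basic sequence of transitive neighbornets.*

*Proof.* If $y\in R_n(x)$, then $x,y,y,\dots$ is a trajectory from time $n$. Hence $R_n\subset\prod_{k\ge n}R_k$. A transitive entourage therefore contains $R_n$, and so $R_n^\infty$, for large $n$. Thus $(R_n^\infty)$ is basic. □

1.3. PROPOSITION. *Every completely metrizable space has a compatible transitive quasi-uniformity with a convergent product of entourages.*

*Proof.* Fix a complete metric and put $\mathcal G_0=\{Y\}$. Suppose that a point-finite open cover $\mathcal G_n$ is given. By Stone's theorem [16], each $G\in\mathcal G_n$ has a point-finite cover by open sets of diameter at most $2^{-n}$ whose closures lie in $G$. The union $\mathcal G_{n+1}$ of these covers is again point-finite.

The relations $T_n=T_{\mathcal G_n}$ form a basic sequence and satisfy $\operatorname{cl}T_{n+1}(y)\subset T_n(y)$. They generate a compatible transitive quasi-uniformity. In a trajectory, all terms after $y_k$ lie in $T_k(y_k)$. So a trajectory from time $n\ge1$ is a Cauchy sequence, and its limit lies in $\operatorname{cl}T_n(y_n)\subset T_{n-1}(y_n)$. Thus $\prod_{k\ge n}T_k\subset T_{n-1}$. □

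## 2. A Self-Similar Quasi-Metric Space

Identify the nodes of the infinite binary tree with the elements of $\mathbb N$ by a fixed bijection. Let $L$ be the set of its branches, regarded as disjoint from $\mathbb N$. For $\ell\in L$ let $A_\ell\subset\mathbb N$ be the set of nodes on $\ell$. Each $A_\ell$ is an infinite proper subset of $\mathbb N$, and $A_\ell\cap A_{\ell'}$ is finite when $\ell\ne\ell'$.

The elements of $I=L\cup\mathbb N$ are called *letters*. Our underlying set is
$$X=I^{\mathbb N}.$$
A *word* is a finite, possibly empty, sequence $u$ of letters, and $|u|$ is its length. Concatenation is written as juxtaposition. The set $[u]=\{ux:x\in X\}$ is a *cylinder*.

Let $Q\subset X$ be the countable set of sequences of elements of $\mathbb N$ which are eventually $0$. Note that $nq\in Q$ whenever $n\in\mathbb N$ and $q\in Q$. Well-order $L$ in the type of the cardinal $\mathfrak c=2^{\aleph_0}$. We choose points $q_n\in Q$ and $p_{\ell,n}\in X$, for $n\in\mathbb N$ and $\ell\in L$, with the following properties.

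(A) For all $\ell\in L$ and $q\in Q$, there are infinitely many $n\in A_\ell$ with $q_n=q$.

(B) Every sequence of points of $X$ equals $(p_{\ell,n})_{n\in\mathbb N}$ for some $\ell\in L$.

(C) Every letter from $L$ which occurs in $p_{\ell,n}$ strictly precedes $\ell$.

To obtain (A), list $Q$ in a sequence in which each element appears infinitely often. Let $q_n$ be the term whose index is the height of the node $n$.

To obtain (B) and (C), note that $X^{\mathbb N}$ has cardinality $\mathfrak c$. Take a map $L\to X^{\mathbb N}$ all of whose fibers have cardinality $\mathfrak c$, so that they are unbounded in $L$. At each $\ell$ where (C) fails, replace its value by a sequence of points of $Q$. An element of $X^{\mathbb N}$ involves only countably many letters, and $\mathfrak c$ has uncountable cofinality. Hence the modified map is still onto. Property (C) will be used only for separability.

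2.1. PROPOSITION. *There is a quasi-metric $d\le1$ on $X$ such that, for all letters $i,j$ and all $x,y\in X$,*
$$
d(ix,jy)=
\begin{cases}
\frac12 d(x,y) & \text{if } i=j,\\[2pt]
\min\bigl\{1,\ \frac12 d(x,q_n)+2^{-n}+\frac12 d(p_{\ell,n},y)\bigr\} & \text{if } i=\ell\in L,\ j=n\in A_\ell,\\[2pt]
1&\text{otherwise.}
\end{cases}
\tag{1}
$$

Thus $X$ consists of copies $[i]$ of itself, each at half scale. For $n\in A_\ell$, a one-way bridge of length $2^{-n}$ leads from the point $\ell q_n$ to the point $np_{\ell,n}$.

*Proof.* Let $\mathcal D$ be the set of functions $g:X^2\to[0,1]$ which vanish on the diagonal and satisfy the triangle inequality. For $g\in\mathcal D$, define $\Phi g(ix,jy)$ by the right-hand side of (1), with $g$ in place of $d$.

We check that $\Phi g\in\mathcal D$. The inequality
$$\Phi g(ix,kz)\le\Phi g(ix,jy)+\Phi g(jy,kz)$$
is obvious unless both terms on the right are less than $1$. In that case $i=j$ or $j=k$, because $j$ cannot belong to both $\mathbb N$ and $L$. If $i=j=k$, it is the triangle inequality for $g$. If $i=j=\ell$ and $k=n$, it follows from $g(x,q_n)\le g(x,y)+g(y,q_n)$. If $i=\ell$ and $j=k=n$, it follows from $g(p_{\ell,n},z)\le g(p_{\ell,n},y)+g(y,z)$.

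The map $\Phi$ is order-preserving and continuous for pointwise convergence. The discrete metric $d_0$ is the greatest element of $\mathcal D$. Hence $\Phi^m d_0$ decreases to some $d\in\mathcal D$, and $\Phi d=d$.

Finally, two distinct points can be written $uix$ and $ujy$ with $i\ne j$. Their distance is $2^{-|u|}d(ix,jy)$, which is positive by (1). □

From now on $X$ carries this quasi-metric and its topology. The *weight* $w(u)$ of a word $u$ is $|u|$ plus the sum of those of its letters which belong to $\mathbb N$.

2.2. LEMMA. (a) *One has $d(ux,uy)=2^{-|u|}d(x,y)$. In particular each cylinder is homeomorphic to $X$, and each neighborhood of a point contains $[u]$ for all sufficiently long prefixes $u$ of that point.*

(b) *If $x\notin[u]$ and $y\in[u]$, then $d(x,y)\ge2^{-w(u)}$. In particular, for each $k$, any union of cylinders $[u]$ with $w(u)\le k$ is closed.*

*Proof.* Assertion (a) follows from the first line of (1) and from $d\le 1$. For (b), write $x=vix'$ and $y=vjy'$ with $i\ne j$. Then $vj$ is a prefix of $u$. By (1), $d(ix',jy')$ equals $1$ if $j\in L$ and is at least $2^{-j}$ if $j\in\mathbb N$. Now apply (a). □

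Regularity and completeness will both come from the next lemma. For an ultrafilter $\mathcal F$ on $X$ put
$$\varphi_{\mathcal F}(x)=\lim_{y,\mathcal F}d(x,y).$$
Thus $\mathcal F$ converges to $x$ iff $\varphi_{\mathcal F}(x)=0$. We call $\mathcal F$ *Cauchy* if $\inf\varphi_{\mathcal F}=0$.

2.3. LEMMA. *For every Cauchy ultrafilter $\mathcal F$ there is $z\in X$ such that $\varphi_{\mathcal F}=d(\cdot,z)$.*

*Proof.* For a letter $j$ and a function $\varphi:X\to[0,1]$, define
$$
(\Psi_j\varphi)(ix)=
\begin{cases}
\frac12\varphi(x) & \text{if } i=j,\\[2pt]
\min\bigl\{1,\ \frac12 d(x,q_n)+2^{-n}+\frac12\varphi(p_{\ell,n})\bigr\} & \text{if } i=\ell\in L,\ j=n\in A_\ell,\\[2pt]
1&\text{otherwise.}
\end{cases}
$$
Then $d(\cdot,jy)=\Psi_j\,d(\cdot,y)$. The operator $\Psi_j$ is continuous for pointwise convergence and is $\frac12$-Lipschitz for the supremum norm. Also, $\Psi_j\varphi$ is bounded away from $0$ outside $[j]$. Hence $\inf\Psi_j\varphi=0$ implies $\inf\varphi=0$.

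We claim that $\varphi_{\mathcal F}=\Psi_j\varphi_{\mathcal F'}$ for some letter $j$ and some ultrafilter $\mathcal F'$. By the last observation, $\mathcal F'$ is then Cauchy.

If $\mathcal F$ contains $[j]$ for some letter $j$, take for $\mathcal F'$ its image under deletion of the first letter.

Suppose that $\mathcal F$ contains no such cylinder. If $\varphi_{\mathcal F}(ix)<1$, then $\mathcal F$ contains $U_1(ix)\setminus[i]$. By (1), $i$ is then a letter $\ell\in L$, and $\mathcal F$ contains
$$E_\ell=\bigcup_{n\in A_\ell}[n].$$
Such a letter $\ell$ exists because $\mathcal F$ is Cauchy. It is unique because, for $\ell'\ne\ell$, the set $E_\ell\cap E_{\ell'}$ is a finite union of cylinders $[n]$. So $\varphi_{\mathcal F}=1$ outside $[\ell]$.

Write the points of $E_\ell$ as $ny$. Along $\mathcal F$ we have $n\to\infty$. Let $\mathcal F'$ be the image of $\mathcal F$ under $ny\mapsto q_n$, and let $c$ be the limit of $\frac12 d(p_{\ell,n},y)$ along $\mathcal F$. Then (1) gives
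$$\varphi_{\mathcal F}(\ell x)=\min\{1,\tfrac12\varphi_{\mathcal F'}(x)+c\}.$$
Since $\mathcal F$ is Cauchy, $c=0$. Therefore $\varphi_{\mathcal F}=\Psi_\ell\varphi_{\mathcal F'}$, which proves the claim.

Applying the claim repeatedly, we obtain a sequence of letters $z=(j_0,j_1,\dots)$. For every $m$, both $\varphi_{\mathcal F}$ and $d(\cdot,z)$ belong to the range of $\Psi_{j_0}\cdots\Psi_{j_{m-1}}$. This range has diameter at most $2^{-m}$, so the two functions coincide. □

2.4. PROPOSITION. *The space $X$ is a separable, completely regular, Čech-complete Moore space. It has a coarser separable metrizable topology.*

*Proof.* *Complete regularity.* Suppose that an ultrafilter $\mathcal F$ converges to $y$. Then it is Cauchy, and the point $z$ of Lemma 2.3 satisfies $d(y,z)=0$. Hence $\varphi_{\mathcal F}=d(\cdot,y)$. This says that each function $d(x,\cdot)$ is continuous. Since $X$ is $T_1$, it is a Tychonoff space.

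*Developability.* Let $\mathcal G_k$ be the cover by all balls of radius $2^{-k}$. Let $y\in X$, let $u$ be its prefix of length $m$, and let $k\ge w(u)$. If $y\in U_{2^{-k}}(x)$, then $x\in[u]$ by Lemma 2.2(b), so $d(y,x)\le2^{-m}$. As $k\ge m$, we get
$$U_{2^{-k}}(x)\subset U_{2^{1-m}}(y).$$
Thus $(\mathcal G_k)$ is a development. (This is the usual argument for strong quasi-metrics; see [15].)

*Čech-completeness.* By the criterion of Frolík and Arhangel'skii [2, Theorem 3.9.2], it suffices to prove the following. If a family of closed sets has the finite intersection property and contains, for each $k$, a subset of a member of $\mathcal G_k$, then its intersection is nonempty. An ultrafilter extending such a family is Cauchy. It converges by Lemma 2.3, and its limit lies in every member of the family.

*Separability.* Put $\delta(x)=\inf_{q\in Q}d(x,q)$. We show that every letter $i$ satisfies
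$$\delta(ix)\le\tfrac12\delta(x)\qquad\text{for all }x\in X.\tag{2}$$
Observe first that $\delta$ vanishes at any point all of whose letters satisfy (2), because $\delta\le1$.

Letters in $\mathbb N$ satisfy (2), since $nQ\subset Q$. Let $\ell\in L$, and suppose that all its predecessors satisfy (2). By (C), $\delta(p_{\ell,n})=0$ for every $n$. Hence (1) gives
$$\delta(\ell x)\le\tfrac12 d(x,q_n)+2^{-n}\qquad(n\in A_\ell).$$
By (A), this implies (2) for $\ell$. By transfinite induction all letters satisfy (2). So $\delta=0$, and $Q$ is dense.

*A coarser topology.* Give $I$ the usual compact metrizable topology of the binary tree together with its branches. Every neighborhood of $\ell\in L$ contains all but finitely many elements of $A_\ell$. By (1), the first-letter map $\pi:X\to I$ is therefore continuous.

Define $\sigma:X\to X$ by $\sigma(\ell x)=x$ and $\sigma(nx)=q_n$. By (1), $d(\sigma x,\sigma y)\le2d(x,y)$. For $n\in\mathbb N$ define $\sigma_n(nx)=x$, and let $\sigma_n$ be constant outside $[n]$. This map is continuous because $[n]$ is open and closed.

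Any given common prefix of two points can be deleted by a finite composition of the maps $\sigma$ and $\sigma_n$. Following these compositions by $\pi$, we get countably many continuous maps $X\to I$ which separate points. □

The next result shows that trajectories in $X$ converge as easily as in a complete ultrametric space.

2.5. PROPOSITION. *If $d(x_k,x_{k+1})\to0$, there is $x\in X$ with $d(x,x_k)\to0$ and $d(x_k,x)\to0$. Consequently, for positive numbers $r_k$, the product $\prod U_{r_k}$ is pointwise convergent if $r_k\to0$, and convergent if $\sum r_k<\infty$.*

*Proof.* Once $d(x_k,x_{k+1})<1$, the first letter can only change from an element of $L$ to an element of $\mathbb N$. So it is eventually constant. Deleting it doubles the distances, and the argument can be repeated. Thus every coordinate of $x_k$ is eventually constant. Let $x$ be the sequence of the eventual values. Lemma 2.2(a) gives both limits.

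Limits in $X$ are unique, and for a trajectory from time $n$ we obtain $d(x_n,x)\le\sum_{k\ge n}r_k$. This proves the last assertion. □

## 3. Transitive Relations on $X$

All our conclusions rest on the following fact. However small a neighbornet is, one of its finite powers spans the whole diameter of $X$.

3.1. THEOREM. *For every neighbornet $R$ of $X$ there is a pair $(x,y)\in R^\infty$ with $d(x,y)=1$. Equivalently, $U_1$ contains no transitive neighbornet.*

*Proof.* Put $T=R^\infty$. We say that a word $u$ is *crossed* if there are $a\in X$ and $b\in Q$ such that
$$d(a,b)=1,\qquad ub\in T(ua).$$
We call $(a,b)$ a *crossing* of $u$. It suffices to show that the empty word is crossed.

*Step 1. Every point $x\in X$ has a crossed prefix.*

By Lemma 2.2(a) we can write $x=ua$ with $[u]\subset T(x)$. Let $i$ be the first letter of $a$. Choose $n\in\mathbb N$ with $n\ne i$ if $i\in\mathbb N$, and with $n\notin A_i$ if $i\in L$. Then $b=(n,0,0,\dots)$ belongs to $Q$. We have $d(a,b)=1$ by (1), and $ub\in T(ua)$.

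*Step 2. If $ui$ is crossed for every letter $i$, then $u$ is crossed.*

For each $n\in\mathbb N$ choose a crossing $(a_n,b_n)$ of $un$. By (B) there is $\ell\in L$ such that
$$p_{\ell,n}=a_n\qquad\text{for all }n\in\mathbb N.$$
Next choose a crossing $(a,b)$ of $u\ell$. By (A) there are infinitely many $n\in A_\ell$ with $q_n=b$. For each of them, (1) gives
$$d(u\ell b,\,una_n)=2^{-|u|-n}.$$
Since $T(u\ell b)$ is a neighborhood of $u\ell b$, we can fix such an $n$ with $una_n\in T(u\ell b)$. In the list
$$u\ell a,\qquad u\ell b,\qquad una_n,\qquad unb_n,$$
each point is now $T$-related to the next. By transitivity, $unb_n\in T(u\ell a)$. Moreover $nb_n\in Q$, and (1) gives
$$d(\ell a,\,nb_n)=\min\bigl\{1,\ \tfrac12 d(a,b)+2^{-n}+\tfrac12 d(a_n,b_n)\bigr\}=1.$$
So $(\ell a,\,nb_n)$ is a crossing of $u$.

*Step 3.* Suppose that the empty word is not crossed. By Step 2 we can choose letters $i_0,i_1,\dots$ successively so that no word $i_0\dots i_m$ is crossed. The point $(i_0,i_1,\dots)$ then contradicts Step 1. □

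To pass from one neighbornet to a basic sequence we use a familiar device from the theory of semi-stratifiable spaces (compare [3, 6]). We prove the form that we need.

3.2. LEMMA. *Let $(G_k)$ be an increasing sequence of subsets of $X$. Suppose that every point lies in a cylinder which is contained in some $G_k$. Then there is a function $m:X\to\mathbb N$ such that, for every $x$, one has $x\in G_{m(x)}$ and the set $S(x)=\{y:m(y)\ge m(x)\}$ is open.*

*Proof.* Let $F_k$ be the union of the cylinders $[u]\subset G_k$ with $w(u)\le k$, and let $F_{-1}=\emptyset$. These sets increase and cover $X$. They are closed by Lemma 2.2(b). Put $m(x)=\min\{k:x\in F_k\}$. Then $S(x)=X\setminus F_{m(x)-1}$. □

3.3. THEOREM. *The space $X$ is a separable, Čech-complete, quasi-metrizable Moore space with a coarser metrizable topology, and:*

(a) *$X$ is not transitive;*

(b) *no nonempty open subspace of $X$ is non-archimedeanly quasi-metrizable;*

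(c) *$X$ is not orthocompact.*

*Proof.* The positive assertions are Propositions 2.1 and 2.4. Assertion (a) follows from Theorem 3.1, since $U_1$ is an entourage of a compatible quasi-uniformity.

Every nonempty open set contains a homeomorphic copy of $X$, so it suffices to prove (b) for $X$ itself. Suppose that $(T_k)$ is a decreasing basic sequence of transitive neighbornets, and put
$$G_k=\{x:T_k(x)\subset U_1(x)\}.$$
Given $z\in X$, choose $k$ with $T_k(z)\subset U_{1/2}(z)$. Then choose a nonempty prefix $u$ of $z$ with $[u]\subset T_k(z)$. For $x\in[u]$ we have $d(x,z)\le\frac12$, and hence
$$T_k(x)\subset T_k(z)\subset U_{1/2}(z)\subset U_1(x).$$
So $[u]\subset G_k$, and Lemma 3.2 applies.

The relation $T(x)=S(x)\cap T_{m(x)}(x)$ is a neighbornet contained in $U_1$. If $y\in T(x)$, then $m(y)\ge m(x)$, and so
$$S(y)\subset S(x),\qquad T_{m(y)}(y)\subset T_{m(x)}(y)\subset T_{m(x)}(x).$$
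Thus $T$ is transitive, contrary to Theorem 3.1. This proves (b).

Finally, suppose that each cover $\mathcal G_k$ of a development of $X$ were refined by an interior-preserving open cover $\mathcal H_k$. Then $(T_{\mathcal H_k})$ would be a basic sequence of transitive neighbornets, contrary to (b). This proves (c). □

We can now answer the question about infinite products from which we started. Proposition 1.3 does not extend to Čech-complete Moore spaces, even to those which carry a convergent product.

3.4. COROLLARY. *The product of entourages $\prod U_{2^{-k}}$ is convergent for the quasi-uniformity of $d$. No product of neighbornets of $X$ is convergent for any compatible transitive quasi-uniformity.*

*Proof.* Combine Propositions 2.5 and 1.2 with Theorem 3.3(b). □

Stone's theorem [16] says that a Tychonoff space is paracompact if each of its open covers is uniform for some compatible uniformity. The asymmetric counterpart of this statement, with orthocompactness as its conclusion, is false.

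3.5. COROLLARY. *Although $X$ is not orthocompact, for every open cover $\mathcal C$ of $X$ there is an entourage $V$ of a compatible quasi-uniformity such that $\{V(x):x\in X\}$ refines $\mathcal C$.*

*Proof.* Let $G_k$ be the set of points $x$ such that $U_{2^{-k}}(x)$ is contained in a member of $\mathcal C$. Given $z$, choose $k\ge1$ with $z\in G_{k-1}$. If $u$ is the prefix of $z$ of length $k$, then $[u]\subset G_k$. So Lemma 3.2 applies. Put
$$V_j(x)=S(x)\cap U_{2^{-j-m(x)}}(x).$$
These relations are neighbornets with $V_{j+1}^2\subset V_j\subset U_{2^{-j}}$. They therefore generate a compatible quasi-uniformity, and we can take $V=V_0$. □

## 4. Uniformly Open Images

Let $(Z,\rho)$ be a metric space, with open balls $B(z,r)$, and let $(Y,\mathcal V)$ be a quasi-uniform space. In accordance with [1, Definition 2.1], a map $f:Z\to Y$ is *uniformly open* if for each $r>0$ there is $V\in\mathcal V$ such that
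$$V(f(z))\subset f(B(z,r))\qquad\text{for all }z\in Z.$$

By Ponomarev's theorem [14], every first countable $T_1$ space is a continuous open image of an ultrametric space. Among $T_1$ spaces, metric and ultrametric spaces therefore have the same continuous open images. We show that this fails for uniformly open images, even among Moore spaces and even if the compatible quasi-uniformity of the image may be chosen freely. The first step is an adaptation of Ponomarev's construction.

4.1. PROPOSITION. *For a topological space $Y$ the following are equivalent:*

(a) *$Y$ has a basic sequence of transitive neighbornets;*

(b) *there is a continuous map from an ultrametric space onto $Y$ which is uniformly open for some compatible quasi-uniformity on $Y$.*

*Proof.* Let $(T_n)$ be a decreasing sequence as in (a), and give $Y$ the quasi-uniformity which it generates. Let $Z$ be the set of eventually constant trajectories of $(T_n)$ from time $0$. For $z\ne z'$ let $\rho(z,z')=2^{-k}$, where $k$ is the first index at which they differ. Let $f(z)$ be the eventual value of $z$. This map is onto, and transitivity gives
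$$f(B(z,2^{-n}))=T_n(z_n)\supset T_n(f(z)).$$
For each $z$ the inclusion is an equality when $n$ is large. So $f$ is uniformly open and continuous.

Conversely, let $f$ be as in (b). Choose entourages $V_n$ with $V_n(f(z))\subset f(B(z,2^{-n}))$ for all $z$. Every point of an ultrametric ball is a center of that ball. By induction on the power of $V_n$ we obtain
$$V_n^\infty(f(z))\subset f(B(z,2^{-n})).$$
Since $f$ is continuous and onto, the sequence $(V_n^\infty)$ is basic. □

4.2. THEOREM. *There are a complete metric space $Z$ and a continuous surjection $f:Z\to X$ such that*
$$U_r(f(z))\subset f(B(z,r))\qquad\text{for all }z\in Z,\ r>0.\tag{3}$$
*No continuous map from an ultrametric space onto $X$ is uniformly open for any compatible quasi-uniformity on $X$.*

*Proof.* The second assertion follows from Proposition 4.1 and Theorem 3.3(b).

For the first, fix $o\in X$. Let $Z$ be the set of finite or infinite sequences $z=(z_0,z_1,\dots)$ of points of $X$ such that $z_0=o$, consecutive terms are distinct, and
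$$\lambda(z)=\sum_k d(z_k,z_{k+1})<\infty.$$
Write $z\wedge z'$ for the longest common initial segment of $z$ and $z'$. We give $Z$ the tree metric
$$\rho(z,z')=\lambda(z)+\lambda(z')-2\lambda(z\wedge z').$$
For a finite sequence $v\in Z$, let $Z_v$ be the set of its extensions, including $v$ itself. If $v=(o)$, then $Z_v=Z$. Otherwise the distance from $Z_v$ to its complement is at least the length of the last step of $v$, which is positive.

*Completeness.* Let $(z^n)$ be a Cauchy sequence. For each finite $v$ it is eventually in $Z_v$ or eventually outside $Z_v$. The sequences $v$ of the first kind are exactly the finite initial segments of a single sequence $z$. Since
$$\lambda(z)\le\liminf_m\lambda(z^m)<\infty,$$
we have $z\in Z$. If $z^n\ne z$, then $z^n\wedge z^m=z^n\wedge z$ for all large $m$. It follows that $\rho(z^n,z)\le\liminf_m\rho(z^n,z^m)$, and so $z^n\to z$.

*The map.* Let $f(z)$ be the last term of $z$ if $z$ is finite. If $z$ is infinite, let $f(z)$ be its limit, which exists by Proposition 2.5. For every finite initial segment $v$ of $z$, that proposition and the triangle inequality give
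$$d(f(v),f(z))\le\rho(v,z).$$
Moreover, for a given $z$ we can choose such a segment $v$ so that both $\rho(v,z)$ and $d(f(z),f(v))$ are as small as we wish. When $z$ is finite we take $v=z$.

*Continuity.* The set $Z_v$ is a neighborhood of $z$, and for $z'\in Z_v$ we have
$$d(f(z),f(z'))\le d(f(z),f(v))+\rho(v,z)+\rho(z,z').$$
Hence $f$ is continuous at $z$.

*Openness.* Let $y\in U_r(f(z))$. Choose a finite initial segment $v$ of $z$ with $2\rho(v,z)+d(f(z),y)<r$. Let $z'=v$ if $f(v)=y$, and otherwise let $z'$ be $v$ followed by $y$. Then $f(z')=y$ and
$$\rho(z,z')\le\rho(z,v)+d(f(v),y)\le2\rho(v,z)+d(f(z),y)<r.$$
This proves (3). Taking $r=2$ shows that $f$ is onto. □
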